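# Attainable accuracy of derivative-free optimization on piecewise-constant approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bűrmen and Tuma replaced the restrainment of trial points to a grid by the minimization of a piecewise-constant approximation to the objective function. The two formulations produce the same function values, but the second one discards the grid points at which they are taken. We determine what is lost in the worst case over all functions with an $L$-Lipschitz gradient and all grids in $\mathbb{R}^n$, uniform or not, with restrainment error at most $\delta$. Let $Q$ be the number of evaluations and $\nu=\max(1,n/\ln Q)$. The smallest gradient norm that can be guaranteed from the values alone is of order $L\delta\nu$ for deterministic methods and $L\delta\nu^{1/2}$ for randomized methods. If the grid points are also reported, the orders are $L\delta\nu^{1/2}$ and $L\delta\nu^{1/4}$. The bounds match up to absolute constants when the bound on the initial optimality gap is $KL\delta^2$ with $K\ge n^2$ and $Q$ is at least a constant times $K^3$. They extend to inexactly reported grid points. The lower bounds hold for cube-shaped cells and strongly convex functions with condition number at most 3.

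*MSC:* 65K05; 90C56; 90C60

*Keywords:* Direct search; Successive approximation; Grid restrainment; Error feedback; Lower bounds

## 1. Introduction

Many direct search methods for the problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x) \tag{1}$$

owe their convergence to the fact that $f$ is evaluated only on a grid [19,10]. A heuristic can be given this property by rounding its trial points, as in the grid-restrained Nelder–Mead algorithm [4]. Bűrmen and Tuma [5] extended the idea to non-uniform grids. They divide $\mathbb R^n$ into cells and let an operator $\mathcal R$ send every point to the representative point of its cell. They also changed the point of view. Their heuristic keeps its unrounded points and is simply handed the piecewise-constant function $\tilde f=f\circ\mathcal R$ in place of $f$.

In the analysis of [5] the two points of view differ only by a factor of 2 (assumption A3 and Section 3.2 there). In both, $2n$ orthogonal trial steps must be longer than a multiple of $n^{1/2}\delta$, where $\delta$ bounds $\|\mathcal R(\mathbf x)-\mathbf x\|$. If $\nabla f$ is $L$-Lipschitz, the failure of such steps certifies a gradient norm of order $nL\delta$. Yet every minimizer is close to a grid point where the gradient norm is at most $L\delta$. Is the factor $n$ necessary, and does a method lose anything by ignoring the representative points? The same questions arise when a simulator rounds its input and may or may not report the result.

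This paper answers both questions for guarantees that, like the convergence theorem of [5], hold for every grid. Table 1 gives the answer. Ignoring the representative points squares the dimension factor, and so does giving up randomization. The order $nL\delta$ is optimal up to the factor $\ln Q$ among deterministic methods that see only $\tilde f$, and it can be improved by a power of $n$ in each of the other three classes. Theorem 15 also covers the intermediate case where the representative points are reported with an error.

**Table 1.** The smallest gradient norm that can be guaranteed with $Q$ evaluations on one grid, up to absolute constants. Here $\nu=\max(1,n/\ln Q)$, the functions satisfy $f(\mathbf 0)-\inf f\le KL\delta^2$ with $K\ge n^2$, and $Q\ge C_0K^3$ for an absolute constant $C_0$.

| An evaluation returns | Deterministic | Randomized |
|---|---|---|
| $\tilde f(\mathbf x)$ | $L\delta\,\nu$ | $L\delta\,\nu^{1/2}$ |
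| $\tilde f(\mathbf x)$ and $\mathcal R(\mathbf x)$ | $L\delta\,\nu^{1/2}$ | $L\delta\,\nu^{1/4}$ |

The closest earlier work concerns errors of size at most $\tau$ added to the function values. Finite-difference and interpolation methods then reach gradient norms of order $(nL\tau)^{1/2}$ [1,7]. Lower bounds for convex functions were given by Singer and Vondrák [18] and by Risteski and Li [16]. Pasechnyuk-Vilensky et al. [15] determine the tolerable $\tau$ for randomized methods on smooth strongly convex functions, in certain parameter ranges and up to a logarithmic factor. For a fixed condition number their result corresponds to a gradient norm of order $n^{1/4}(L\tau)^{1/2}$. Shu and Zhu [17] study the rounding of query points in two-point gradient estimates and avoid it by aligning the queries with the grid.

These results do not give Table 1. Restrainment changes a function value by as much as $\delta\|\nabla f\|$, which is not uniformly bounded. Moreover, in a lower bound every false value must be a true value of $f$ somewhere in the same cell. The exponents in the second row are those of additive errors with $\tau=L\delta^2$, because we show that error feedback reduces the effect of any grid essentially to that level, and that on some grids no further reduction is possible. The first row is different in kind, since its $\nu^{1/2}$ bound persists for quadratic functions, on which bounded additive errors are harmless. We know of no earlier lower bounds for either row. The classical tools that we use are credited where they appear.

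Section 2 defines the problem and collects these tools. Section 3 presents an algorithm that attains the bounds. Section 4 proves that they cannot be improved and relates them to the framework of [5].

*Notation.* Vectors are bold, $x^i$ is the $i$th component of $\mathbf x$, and subscripts denote members of a sequence. The norms $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are the Euclidean, sum, and maximum norms. A *sign vector* is a member of $\{-n^{-1/2},n^{-1/2}\}^n$, and a random sign vector is uniformly distributed on this set. Probability and expectation are denoted by $\mathbb P$ and $\mathbb E$. The symbols $c,C,C_0,C_1,\dots$ stand for positive absolute constants.

## 2. Background

**Definition 1.** A *partitioning* is a division of $\mathbb R^n$ into disjoint Borel sets (cells) such that, for some $0<\omega<\Omega$, every cell contains a ball of radius $\omega$ and lies in a ball of radius $\Omega$. A *grid* is a choice of one representative point in every cell. The operator $\mathcal R$ maps a point to the representative point of its cell, and $\tilde f=f\circ\mathcal R$.

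Apart from measurability, this is the setting of [5] under its assumption A1. Throughout the paper we fix integers $n,Q\ge2$ and real numbers $L>0$, $\delta>0$, $0\le\rho\le\delta$, and $K\ge n^2$. We put

$$\nu=\max(1,\,n/\ln Q).$$

An *instance* consists of a function $f$, a partitioning with a grid, and a Borel map $\mathcal S:\mathbb R^n\to\mathbb R^n$ that reports the representative points. It must satisfy the following assumptions.

**B1.** $\nabla f$ exists and is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le KL\delta^2$.

**B2.** $\|\mathcal R(\mathbf x)-\mathbf x\|\le\delta$ for all $\mathbf x$.

**B3.** $\|\mathcal S(\mathbf x)-\mathcal R(\mathbf x)\|\le\rho$ for all $\mathbf x$.

**Definition 2.** An *evaluation* at $\mathbf x$ returns $\tilde f(\mathbf x)$ and $\mathcal S(\mathbf x)$. A *method* knows $n,Q,L,\delta,\rho,K$, makes at most $Q$ evaluations, and returns a point $\hat{\mathbf x}\in\mathbb R^n$. Each of its decisions is a measurable function of the previous answers and, for a randomized method, of a random seed. We denote by $E_{\rm det}$ the infimum of all $\eta$ such that some deterministic method achieves $\|\nabla f(\hat{\mathbf x})\|\le\eta$ on every instance. The quantity $E_{\rm ran}$ is defined likewise for randomized methods, which must succeed with probability at least $2/3$ on every instance.

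The case $\rho=0$ is the second row of Table 1. The case $\rho=\delta$ is the first row, because the uninformative report $\mathcal S(\mathbf x)=\mathbf x$ is then allowed on every grid.

Assumption B1 implies

$$|f(\mathbf y)-f(\mathbf x)-\nabla f(\mathbf x)^{\rm T}(\mathbf y-\mathbf x)|\le \tfrac L2\|\mathbf y-\mathbf x\|^2,\qquad \frac{\|\nabla f(\mathbf 0)\|^2}{2L}\le KL\delta^2. \tag{2}$$

We use two cases of Hoeffding's inequality [3]. For a random sign vector $\mathbf v$, a fixed $\mathbf y$, and $\theta>0$,

$$\mathbb P\big(|\mathbf v^{\rm T}\mathbf y|>\theta\|\mathbf y\|\big)\le2\exp(-n\theta^2/2). \tag{3}$$

For $n$ independent events, each of probability at least $1/2$,

$$\mathbb P(\text{fewer than } n/4 \text{ of them occur})\le\exp(-n/8). \tag{4}$$

The cosine measure of a finite set $\mathcal D$ of unit vectors is $\epsilon(\mathcal D)=\min_{\|\mathbf v\|=1}\max_{\mathbf d\in\mathcal D}\mathbf d^{\rm T}\mathbf v$. In this section and the next, $k$ is an integer with $1\le k\le n$, and

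$$\lambda=(k/n)^{1/2}.$$

The following three lemmas are known in substance. We prove them in the form that we need. The first is a standard block construction for approximating a ball by a polytope (cf. [9]).

**Lemma 3.** *There is a set $\mathcal D$ of at most $n3^k$ unit vectors with $\epsilon(\mathcal D)\ge\lambda/3$.*

**Proof.** Split the coordinates into $\lceil n/k\rceil\le 2n/k$ blocks of size at most $k$. In the coordinate subspace of each block take a maximal set of unit vectors with mutual distances at least 1. By comparing volumes, it has at most $3^k$ members. By maximality, every unit vector of the subspace has scalar product at least $1/2$ with one of them. Let $\mathcal D$ be the union of these sets. Every unit vector of $\mathbb R^n$ has a block of norm at least $\lambda/\sqrt2$, so $\epsilon(\mathcal D)\ge\lambda/(2\sqrt2)$. □

**Lemma 4.** *Let $\mathbf u_1,\dots,\mathbf u_{2^k}$ be independent and uniformly distributed on the unit sphere.*

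*(a) Let the random vector $\mathbf w$ always equal one of the vectors $\pm\mathbf u_j$. If $\phi$ is $M$-Lipschitz on the sphere and has mean $\bar\phi$, then $|\mathbb E\phi(\mathbf w)-\bar\phi|\le3M\lambda$.*

*(b) There is an absolute constant $0<\kappa\le1$ such that $\mathbb E\max_j|\mathbf v^{\rm T}\mathbf u_j|\ge\kappa\lambda$ for every unit vector $\mathbf v$.*

**Proof.** Concentration on the sphere [12] states that, for every real $t$,

$$\mathbb E\exp\big(t(\phi(\mathbf u_1)-\bar\phi)\big)\le\exp\Big(\frac{t^2M^2}{2(n-1)}\Big)\le\exp(t^2M^2/n).$$

Jensen's inequality and summation over the $2^{k+1}$ candidates give

$$t\,(\mathbb E\phi(\mathbf w)-\bar\phi)\le(k+1)\ln2+t^2M^2/n.$$

The choice $t=\pm(kn)^{1/2}/M$ proves (a).

For (b) write $\mathbf u_j=\mathbf z_j/\|\mathbf z_j\|$ with independent standard Gaussian vectors $\mathbf z_j$. Their lengths are independent of their directions, so

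$$\mathbb E\max_j|\mathbf v^{\rm T}\mathbf z_j|\le\mathbb E\max_j\|\mathbf z_j\|\cdot\mathbb E\max_j|\mathbf v^{\rm T}\mathbf u_j|.$$

By the standard estimates for Gaussian maxima [3], the left-hand side is at least $ck^{1/2}$, and $\mathbb E\max_j\|\mathbf z_j\|\le n^{1/2}+(2k\ln2)^{1/2}\le3n^{1/2}$. □

The third lemma is the regularization of Lasry and Lions [11]. What matters here is that its constants do not depend on $n$.

**Lemma 5.** *Let $\phi:\mathbb R^n\to\mathbb R$ be $\theta$-Lipschitz and let $t>0$. There is a differentiable function $\psi$ such that $|\psi-\phi|\le t\theta^2$, $\|\nabla\psi\|\le\theta$, and $\nabla\psi$ is $(1/t)$-Lipschitz.*

**Proof.** Put

$$\phi_1(\mathbf y)=\inf_{\mathbf z}\Big(\phi(\mathbf z)+\frac{\|\mathbf y-\mathbf z\|^2}{4t}\Big),\qquad\psi(\mathbf x)=\sup_{\mathbf y}\Big(\phi_1(\mathbf y)-\frac{\|\mathbf x-\mathbf y\|^2}{2t}\Big).$$

Both functions are $\theta$-Lipschitz. They satisfy $\phi-t\theta^2\le\phi_1\le\phi$ and $\phi_1\le\psi\le\phi_1+t\theta^2/2$. The function $\psi(\mathbf x)+\|\mathbf x\|^2/(2t)$ is a supremum of affine functions and hence convex. Similarly $\phi_1(\mathbf y)-\|\mathbf y\|^2/(4t)$ is concave. Therefore

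$$\psi(\mathbf x)-\frac{\|\mathbf x\|^2}{2t}=\sup_{\mathbf y}\Big(\phi_1(\mathbf y)-\frac{\|\mathbf y\|^2}{4t}-\frac{\|2\mathbf x-\mathbf y\|^2}{4t}\Big)$$

is concave, being a partial supremum of a jointly concave function. These convexity and concavity properties of $\psi$ imply that it has a $(1/t)$-Lipschitz gradient [6, Section 3.3]. □

## 3. The error-feedback search algorithm

### 3.1. The algorithm

To first order, the error of $\tilde f(\mathbf x)$ is $\nabla f(\mathbf x)^{\rm T}(\mathcal R(\mathbf x)-\mathbf x)$. This term can be suppressed without knowing the gradient, by averaging over grid points whose centroid is close to $\mathbf x$. We generate such points with the error-feedback recursion of sigma–delta modulation [8].

**Algorithm 1.** Computation of $F(\mathbf x)$ from $N$ evaluations

1. Set $\mathbf e_0:=\mathbf 0$.
2. For $j=1,\dots,N$ evaluate at $\mathbf y_j:=\mathbf x+\mathbf e_{j-1}$ and set $\mathbf e_j:=\mathbf y_j-\mathcal S(\mathbf y_j)$.
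3. Return $F(\mathbf x):=\frac1N\sum_{j=1}^N\tilde f(\mathbf y_j)$.

For $N=1$ we have $F=\tilde f$. Let

$$\sigma=\rho+2\delta/N.$$

**Lemma 6.** *For every $\mathbf x$,*

$$|F(\mathbf x)-f(\mathbf x)|\le\sigma\|\nabla f(\mathbf x)\|+5L\delta^2. \tag{5}$$

*Furthermore $F\ge\inf f$ and $F(\mathbf 0)-\inf f\le(2K+9)L\delta^2$.*

**Proof.** By B2 and B3 we have $\|\mathbf e_j\|\le2\delta$, so the points $\mathbf p_j=\mathcal R(\mathbf y_j)$ lie within $3\delta$ of $\mathbf x$. The differences $\mathcal S(\mathbf y_j)-\mathbf x=\mathbf e_{j-1}-\mathbf e_j$ sum to $-\mathbf e_N$. By B3 the centroid of the $\mathbf p_j$ is therefore within $\sigma$ of $\mathbf x$. Averaging the first inequality of (2) over $\mathbf y=\mathbf p_j$ gives (5).

Since $F$ is an average of values of $f$, we have $F\ge\inf f$. Finally, for $\|\mathbf p\|\le3\delta$, (2) gives

$$f(\mathbf p)\le f(\mathbf 0)+\frac{\|\nabla f(\mathbf 0)\|^2}{2L}+L\|\mathbf p\|^2\le\inf f+(2K+9)L\delta^2.\qquad\square$$

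We apply to $F$ a direct search with a fixed step length $h$ and a sufficient descent test. Its analysis follows the usual lines [10,20].

**Algorithm 2.** Error-feedback search

1. Set $\mathbf x:=\mathbf 0$.
2. Generate a finite set $\mathcal D$ of unit vectors.
3. If $F(\mathbf x+h\mathbf d)\le F(\mathbf x)-Lh^2$ for some $\mathbf d\in\mathcal D$, set $\mathbf x:=\mathbf x+h\mathbf d$ and go to step 2.
4. Return $\hat{\mathbf x}:=\mathbf x$.

**Lemma 7.** *Let $0<\epsilon\le1$ and $h\ge\max(4\sigma/\epsilon,4\delta)$. Then Algorithm 2 stops after at most $2K$ iterations. The test in step 3 succeeds whenever $\mathbf g=\nabla f(\mathbf x)$ satisfies $\|\mathbf g\|\ge5Lh/\epsilon$ and $-\mathbf d^{\rm T}\mathbf g\ge\epsilon\|\mathbf g\|$ for some $\mathbf d\in\mathcal D$.*

**Proof.** Each success lowers $F$ by at least $16L\delta^2$. By Lemma 6 the number of iterations is at most $(2K+9)/16+1\le2K$. For the second claim, (2) and (5) give

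$$F(\mathbf x+h\mathbf d)-F(\mathbf x)\le-\epsilon h\|\mathbf g\|+\tfrac12Lh^2+\sigma(2\|\mathbf g\|+Lh)+10L\delta^2.$$

The right-hand side is at most $-\frac12\epsilon h\|\mathbf g\|+\frac{11}8Lh^2\le-Lh^2$. □

### 3.2. Random directions

The deterministic variant uses the set from Lemma 3 in step 2. The randomized variant uses a single direction obtained by selection and averaging, as in evolution strategies with recombination [2]. Let $J=\lceil128\kappa^{-2}n\ln(6K)\rceil$.

**Algorithm 3.** Random direction at $\mathbf x$

1. Draw $2^k$ independent uniformly distributed unit vectors $\mathbf u_j$. Among the vectors $\mathbf u=\pm\mathbf u_j$, let $\mathbf w$ be the first one with the lowest $F(\mathbf x+h\mathbf u)$.
2. Perform step 1 independently $J$ times and let $\bar{\mathbf w}$ be the average of the results.
3. Return $\mathbf d:=\bar{\mathbf w}/\|\bar{\mathbf w}\|$, or a fixed unit vector if $\bar{\mathbf w}=\mathbf 0$.

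**Lemma 8.** *Let $h=52\sigma/(\kappa\lambda)+4\delta\lambda^{-1/2}$ and suppose that $\mathbf g=\nabla f(\mathbf x)$ has norm $G\ge65Lh/\kappa$. Then $-\mathbf d^{\rm T}\mathbf g\ge\kappa G/13$ with probability at least $1-1/(6K)$.*

**Proof.** Put $\mathbf v=-\mathbf g/G$ and $\phi(\mathbf u)=f(\mathbf x+h\mathbf u)-h\mathbf g^{\rm T}\mathbf u$. The function $\phi$ is $Lh^2$-Lipschitz on the unit ball. Since $G\ge Lh$, inequality (5) gives, for every unit vector $\mathbf u$,

$$|F(\mathbf x+h\mathbf u)+hG\,\mathbf v^{\rm T}\mathbf u-\phi(\mathbf u)|\le2\sigma G+5L\delta^2.$$

Let $\mathbf w'$ maximize $\mathbf v^{\rm T}\mathbf u$ over the candidates in step 1. From $F(\mathbf x+h\mathbf w)\le F(\mathbf x+h\mathbf w')$ we obtain

$$hG\,\mathbf v^{\rm T}\mathbf w\ge hG\,\mathbf v^{\rm T}\mathbf w'+\phi(\mathbf w)-\phi(\mathbf w')-4\sigma G-10L\delta^2.$$

Take expectations, and apply Lemma 4(b) to $\mathbf v^{\rm T}\mathbf w'$ and Lemma 4(a) to $\phi(\mathbf w)$ and $\phi(\mathbf w')$. Using $\delta^2\le\lambda h^2/16$ we get

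$$\mathbf v^{\rm T}\mathbb E\mathbf w\ge\kappa\lambda-\frac{7\lambda Lh}{G}-\frac{4\sigma}{h}\ge\frac{\kappa\lambda}2. \tag{6}$$

Lemma 4(a) applied to linear functions gives $\|\mathbb E\mathbf w\|\le3\lambda$.

The random variable $Z=\|\bar{\mathbf w}-\mathbb E\mathbf w\|$ satisfies $\mathbb EZ\le J^{-1/2}\le\kappa\lambda/8$. It changes by at most $2/J$ when one of the $J$ results is replaced. The bounded differences inequality [3] yields

$$\mathbb P(Z>\kappa\lambda/4)\le\exp(-J\kappa^2\lambda^2/128)\le1/(6K).$$

If $Z\le\kappa\lambda/4$, then $\mathbf v^{\rm T}\bar{\mathbf w}\ge\kappa\lambda/4$ by (6), and $\|\bar{\mathbf w}\|\le13\lambda/4$. Hence $\mathbf v^{\rm T}\mathbf d\ge\kappa/13$. □

### 3.3. Upper bounds

**Theorem 9.** *There are absolute constants $C_0$ and $C$ such that, for $K\ge n^2$ and $Q\ge C_0K^3$,*

$$E_{\rm det}\le CL(\rho\nu+\delta\nu^{1/2}),\qquad E_{\rm ran}\le CL(\rho\nu^{1/2}+\delta\nu^{1/4}).$$

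**Proof.** Take $N=n$, so that $\sigma\le\rho+2\delta\lambda^2$.

In the deterministic variant let $h=12\sigma/\lambda+4\delta$. Lemma 3 and Lemma 7 with $\epsilon=\lambda/3$ give

$$\|\nabla f(\hat{\mathbf x})\|<15Lh/\lambda\le L(180\rho\lambda^{-2}+420\delta\lambda^{-1}). \tag{7}$$

In the randomized variant take $h$ from Lemma 8 and apply Lemma 7 with $\epsilon=\kappa/13$. An iteration that starts with $\|\nabla f(\mathbf x)\|\ge65Lh/\kappa$ is the last one with conditional probability at most $1/(6K)$. There are at most $2K$ iterations, so with probability at least $2/3$

$$\|\nabla f(\hat{\mathbf x})\|<65Lh/\kappa\le C_1L(\rho\lambda^{-1}+\delta\lambda^{-1/2}). \tag{8}$$

An iteration needs at most $n3^k+1$ values of $F$ in the first variant and $2^{k+1}J+2$ in the second. Each value costs $n$ evaluations. Since $n^2\le K$, both variants make at most $C_2K^{5/2}3^k$ evaluations.

Choose $C_0=\max(3^6,C_2^{6/5})$ and $k=\min(n,\lfloor\frac16\log_3Q\rfloor)$. Then $k\ge1$, and the number of evaluations is at most $Q^{5/6}Q^{1/6}=Q$. Also $k\ge\min(n,\frac1{12}\log_3Q)$, so $\lambda^{-2}\le14\nu$. Substitution in (7) and (8) completes the proof. □

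## 4. Lower bounds

### 4.1. Functions and grids

Multiplying $f$ by a constant, we may assume in the proofs of this section that $L=2$. Put

$$q(\mathbf x)=\tfrac12\|\mathbf x\|^2,\qquad\theta=\min\big(1,\,4(\ln Q/n)^{1/2}\big),\qquad\gamma=10^{-4}.$$

Then $n^{-1/2}\le\theta\le4\nu^{-1/2}$. For a random sign vector $\mathbf v$ and a fixed $\mathbf y$,

$$\mathbb P\big(|\mathbf v^{\rm T}\mathbf y|>\theta\|\mathbf y\|\big)\le2Q^{-8}. \tag{9}$$

This follows from (3) if $\theta<1$, and the event is empty if $\theta=1$.

**Definition 10.** Let $\mathbf v$ be a sign vector and $G>0$. A function $f=q+u$ is *tilted by $G\mathbf v$* if $\nabla u$ is $\frac12$-Lipschitz and $\|\nabla u(\mathbf 0)-G\mathbf v\|\le G/4$.

**Lemma 11.** *Let $f$ be tilted by $G\mathbf v$, where $G\le\gamma\delta\theta^{-2}$. Then $f$ satisfies B1 and is strongly convex with condition number at most 3. If $\mathbf v^{\rm T}\mathbf x\ge0$, then $\|\nabla f(\mathbf x)\|\ge G/4$.*

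**Proof.** The function $f$ is $\frac12$-strongly convex and $\nabla f$ is $\frac32$-Lipschitz. Hence

$$f(\mathbf 0)-\inf f\le\|\nabla f(\mathbf 0)\|^2\le(5G/4)^2\le n^2\delta^2,$$

and B1 holds. If $\mathbf v^{\rm T}\mathbf x\ge0$, then $\|\mathbf x+G\mathbf v\|\ge\max(\|\mathbf x\|,G)$. Therefore

$$\|\nabla f(\mathbf x)\|\ge\|\mathbf x+G\mathbf v\|-\|\mathbf x\|/2-G/4\ge G/4.\qquad\square$$

By *cubes of diameter $a$* we mean the partitioning into the cells $\Delta(\mathbf z+[-\frac12,\frac12)^n)$, where $\mathbf z\in\mathbb Z^n$ and $\Delta=an^{-1/2}$. This is the box-shaped partitioning of [5] with equal sides. The centers of adjacent cubes are only $\Delta$ apart. The next lemma chooses representative points whose mutual distances are comparable to the diameter, which leaves room to prescribe the value of a function at each of them separately.

**Lemma 12.** *The cubes of diameter $\delta$ have a grid with the following property. Given numbers $|a_{\mathbf p}|\le10^{-5}\delta^2$, one for each representative point $\mathbf p$, there is a function $b$ with a $\frac14$-Lipschitz gradient such that $\nabla b(\mathbf 0)=\mathbf 0$ and $b(\mathbf p)=a_{\mathbf p}$ for all $\mathbf p$.*

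**Proof.** Call distinct $\mathbf z,\mathbf z'\in\mathbb Z^n$ close if $\|\mathbf z-\mathbf z'\|_1\le n/100$. The number of points close to a given one is at most

$$100^{n/100}\sum_{\mathbf w\in\mathbb Z^n}100^{-\|\mathbf w\|_1}=\Big(100^{1/100}\cdot\frac{101}{99}\Big)^n<\exp(n/8).$$

Enumerate $\mathbb Z^n$ and choose vectors $\mathbf s_{\mathbf z}\in\{-1,1\}^n$ one after another, so that the vectors of close points differ in at least $n/4$ components. This is possible because, by (4), each earlier close point excludes at most a fraction $\exp(-n/8)$ of the choices.

Let $\mathbf p_{\mathbf z}=\Delta(\mathbf z+\mathbf s_{\mathbf z}/4)$. If $\mathbf z$ and $\mathbf z'$ are close, at least $n/4$ components of $\mathbf p_{\mathbf z}-\mathbf p_{\mathbf z'}$ are odd multiples of $\Delta/2$, so its norm is at least $\delta/4$. In any case its $i$th component has absolute value at least $\Delta|z^i-z'^i|/2$. For distinct points that are not close this gives

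$$\|\mathbf p_{\mathbf z}-\mathbf p_{\mathbf z'}\|^2\ge\Delta^2\|\mathbf z-\mathbf z'\|_1/4\ge\delta^2/400.$$

Thus the representative points are at least $\delta/20$ apart. All of them have norm at least $\delta/4$.

The function $\chi(\mathbf x)=\max(0,1-\|\mathbf x\|^2)^2$ has an 8-Lipschitz gradient of norm at most 2. Put

$$b(\mathbf x)=\sum_{\mathbf p}a_{\mathbf p}\,\chi\big(40(\mathbf x-\mathbf p)/\delta\big).$$

The supports of the terms have disjoint interiors and do not contain $\mathbf 0$. The Lipschitz constant of $\nabla b$ is at most $8\cdot40^2\cdot10^{-5}<\frac14$. □

We use two settings. Each fixes a partitioning, a *marked point* in every cell, and the map $\mathcal S$.

**(I)** The cells are the cubes of diameter $\rho$, the marked points are their centers, and $\mathcal S(\mathbf x)=\mathbf x$. Every choice of representative points satisfies B2 and B3. This setting is needed only if $\rho>0$.

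**(II)** The cells are the cubes of diameter $\delta$ with the grid of Lemma 12, the marked points are the representative points, and $\mathcal S=\mathcal R$. Again B2 and B3 hold.

The *reference run* of a method is its run on $f=q$ with the marked points as the grid. Let $\mathcal Y$ be the set of marked points of the cells evaluated in this run, and let $\hat{\mathbf x}$ be its result. We may assume $1\le|\mathcal Y|\le Q$. Suppose that another instance in the same setting satisfies

$$\tilde f(\mathbf y)=q(\mathbf y)\quad\text{for all }\mathbf y\in\mathcal Y. \tag{10}$$

By induction over the evaluations, the method with the same seed receives the same answers on this instance and also returns $\hat{\mathbf x}$. Arguments of this type go back to Nemirovsky and Yudin [14].

### 4.2. Randomized methods

As in [16,15], we hide a random direction to which all evaluated points are nearly orthogonal.

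**Theorem 13.** *For $K\ge n^2$ and every $Q\ge2$,*

$$E_{\rm ran}\ge cL(\rho\nu^{1/2}+\delta\nu^{1/4}).$$

**Proof.** Let $G=\gamma\rho\theta^{-1}$ in setting (I) and $G=\gamma\delta\theta^{-1/2}$ in setting (II). For a sign vector $\mathbf v$ put

$$r=48G,\qquad u(\mathbf x)=G\,\mathbf v^{\rm T}\mathbf x\;\chi(\mathbf x/r).$$

Then $\nabla u(\mathbf 0)=G\mathbf v$, and the Lipschitz constant of $\nabla u$ is at most $(2\cdot2+8)G/r=\frac14$. Call a marked point $\mathbf y$ *typical* if $|\mathbf v^{\rm T}\mathbf y|\le\theta\|\mathbf y\|$. In each setting we construct an instance, depending only on $\mathbf v$, in which $f$ is tilted by $G\mathbf v$ and $\tilde f(\mathbf y)=q(\mathbf y)$ at all typical points.

In setting (II) every typical point satisfies $|u(\mathbf y)|\le G\theta r=48\gamma^2\delta^2$. Apply Lemma 12 with $a_{\mathbf y}=-u(\mathbf y)$ at the typical points and $a_{\mathbf y}=0$ elsewhere, and take $f=q+u+b$.

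In setting (I) take $f=q+u$. If the center $\mathbf y$ of a cube is not typical or $\|\mathbf y\|\ge r$, let it be the representative point. Note that $u(\mathbf y)=0$ when $\|\mathbf y\|\ge r$. In the remaining cubes $|\mathbf v^{\rm T}\mathbf y|\le\theta r\le\rho/5$. Choose a unit vector $\mathbf w$ with

$$\mathbf w^{\rm T}\mathbf v=0,\qquad\mathbf w^{\rm T}\mathbf y\ge0,\qquad\|\mathbf w\|_\infty\le(2/n)^{1/2}.$$

To obtain it, keep $2\lfloor n/2\rfloor$ components of $\mathbf v$, set the remaining one (if any) to zero, negate half of those kept, normalize, and change the overall sign if necessary. The point $\mathbf p=\mathbf y-(\mathbf v^{\rm T}\mathbf y)\mathbf v+t\mathbf w$ satisfies

$$\mathbf v^{\rm T}\mathbf p=0,\qquad\|\mathbf p\|^2=\|\mathbf y\|^2-(\mathbf v^{\rm T}\mathbf y)^2+2t\,\mathbf w^{\rm T}\mathbf y+t^2.$$

For some $0\le t\le|\mathbf v^{\rm T}\mathbf y|$ we therefore have $\|\mathbf p\|=\|\mathbf y\|$, and then $f(\mathbf p)=q(\mathbf y)$. This point lies in the cube, because $\|\mathbf p-\mathbf y\|_\infty\le(1+\sqrt2)\Delta/5<\Delta/2$. We take it as the representative point.

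Now let $\mathbf v$ be random and independent of the seed. The reference run does not depend on $\mathbf v$. By symmetry and (9), with probability at least $\frac12-2Q^{-7}>\frac13$ we have $\mathbf v^{\rm T}\hat{\mathbf x}\ge0$ and all members of $\mathcal Y$ are typical. In that event (10) holds, and by Lemma 11 the method returns a point with gradient norm at least $G/4$. For some fixed $\mathbf v$ this happens with probability greater than $1/3$ over the seed. Hence $E_{\rm ran}\ge G/4$ in both settings, and the claim follows from $\theta\le4\nu^{-1/2}$. □

### 4.3. Deterministic methods

Against a deterministic method the set $\mathcal Y$ is known in advance. We can then make $\mathbf v$ nearly orthogonal to all differences of its members, and cancel the tilt on $\mathcal Y$ by a function with a small gradient.

**Theorem 14.** *For $K\ge n^2$ and every $Q\ge2$,*

$$E_{\rm det}\ge cL(\rho\nu+\delta\nu^{1/2}).$$

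**Proof.** If $\theta>1/32$, then $\nu<128^2$, and the claim follows from Theorem 13 because $E_{\rm det}\ge E_{\rm ran}$. Assume $\theta\le1/32$, so that $n\ge128^2\ln Q$. Let $G=\gamma\rho\theta^{-2}$ in setting (I) and $G=\gamma\delta\theta^{-1}$ in setting (II).

There is a sign vector $\mathbf v$ with the following properties.

(i) $\mathbf v^{\rm T}\hat{\mathbf x}\ge0$.

(ii) $|\mathbf v^{\rm T}(\mathbf y-\mathbf y')|\le\theta\|\mathbf y-\mathbf y'\|$ for all $\mathbf y,\mathbf y'\in\mathcal Y$.

(iii) For every $\mathbf y\in\mathcal Y$ at least $n/4$ indices satisfy $v^iy^i\ge0$.

Indeed, by (9) and (4), a random sign vector violates one of them with probability at most $\frac12+Q^{-6}+Q\exp(-n/8)<1$.

The McShane extension [13]

$$\phi(\mathbf x)=\min_{\mathbf y\in\mathcal Y}\big(\mathbf v^{\rm T}\mathbf y+\theta\|\mathbf x-\mathbf y\|\big)$$

is $\theta$-Lipschitz, and by (ii) it equals $\mathbf v^{\rm T}\mathbf x$ on $\mathcal Y$. Let $\psi$ be given by Lemma 5 with $t=4G$, and put

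$$u(\mathbf x)=G\big(\mathbf v^{\rm T}\mathbf x-\psi(\mathbf x)\big).$$

Then $\nabla u$ is $\frac14$-Lipschitz, $\|\nabla u-G\mathbf v\|\le G\theta$ everywhere, and

$$|u(\mathbf y)|\le4G^2\theta^2\quad\text{for all }\mathbf y\in\mathcal Y. \tag{11}$$

In setting (II) the bound in (11) equals $4\gamma^2\delta^2$. Apply Lemma 12 with $a_{\mathbf y}=-u(\mathbf y)$ on $\mathcal Y$ and $a_{\mathbf y}=0$ elsewhere. The function $f=q+u+b$ is tilted by $G\mathbf v$ and satisfies (10).

In setting (I) take $f=q+u$, which is also tilted by $G\mathbf v$. For $\mathbf y\in\mathcal Y$ let $\mathbf s$ be a sign vector whose components have the signs of those of $\mathbf y+G\mathbf v$. By (iii),

$$\mathbf s^{\rm T}(\mathbf y+G\mathbf v)=n^{-1/2}\|\mathbf y+G\mathbf v\|_1\ge G/4.$$

For $|\alpha|\le32G\theta^2\le G/32$ it follows that

$$\frac{\rm d}{{\rm d}\alpha}f(\mathbf y+\alpha\mathbf s)\ge G/4-|\alpha|-G\theta\ge G/8.$$

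On this interval the values of $f(\mathbf y+\alpha\mathbf s)$ thus include every number within $4G^2\theta^2$ of $f(\mathbf y)$. By (11), one of them is $q(\mathbf y)$. The corresponding point lies in the cube centered at $\mathbf y$, because $32G\theta^2=32\gamma\rho<\rho/2$. Take it as the representative point, and take the centers in all cubes not evaluated in the reference run. Then (10) holds.

In both settings the method returns $\hat{\mathbf x}$. Property (i) and Lemma 11 give $E_{\rm det}\ge G/4$, and the claim follows from $\theta\le4\nu^{-1/2}$. □

Theorems 9, 13, and 14 together give the main result.

**Theorem 15.** *Let $n\ge2$, $0\le\rho\le\delta$, $K\ge n^2$, and $Q\ge C_0K^3$. Then, up to absolute constant factors,*

$$E_{\rm det}\asymp L(\rho\nu+\delta\nu^{1/2}),\qquad E_{\rm ran}\asymp L(\rho\nu^{1/2}+\delta\nu^{1/4}).$$

*The lower bounds remain valid if $f$ is strongly convex with condition number at most 3 and the cells are cubes known to the method. The terms containing $\delta$ remain lower bounds if the whole grid is known.*

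**Proof.** Only the last two sentences need comment. All functions constructed above are tilted, so Lemma 11 applies to them. The partitioning is fixed in advance in both settings, and in setting (II) so is the grid. □

### 4.4. Consequences for successive approximation

Take $N=1$ and $\rho=\delta$, so that $F=\tilde f$ and $\sigma=3\delta$. Suppose that $\epsilon(\mathcal D)\ge\epsilon$, $h=12\delta/\epsilon$, and none of the steps $h\mathbf d$ lowers $\tilde f$. This is a situation in which the framework of [5] refines its grid. Lemma 7 then gives $\|\nabla f(\mathbf x)\|<60L\delta/\epsilon^2$. For $2n$ orthogonal steps this is $60nL\delta$. By Theorem 14, no deterministic heuristic that sees only $\tilde f$ can improve this guarantee on all grids by more than a factor of order $\ln Q$.

Randomization does improve it. With $N=k=1$, Algorithms 2 and 3 see only $\tilde f$, make $O(n\ln K)$ evaluations per iteration, and reach a gradient norm of order $n^{1/2}L\delta$ with probability at least $2/3$.

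We finally show that additional smoothness cannot remove the factor $\nu^{1/2}$ from the first row of Table 1.

**Proposition 16.** *For every randomized method that sees only $\tilde f$ and makes at most $Q$ evaluations, there are a partitioning and a grid satisfying B2, and a function $f(\mathbf x)=\frac12\|\mathbf x-\mathbf x^*\|^2+{\rm const}$ with $\|\mathbf x^*\|\le n^{1/2}\delta$, such that $\|\hat{\mathbf x}-\mathbf x^*\|\ge\delta\nu^{1/2}/40$ with probability greater than $1/3$.*

**Proof.** As marked points take a maximal set with mutual distances at least $\delta/2$. As cells take their Voronoi regions, with ties resolved by a fixed enumeration. Each cell has diameter at most $\delta$ and contains the open ball of radius $\delta/4$ around its marked point.

Let $G=\delta/(10\theta)$ and $f(\mathbf x)=q(\mathbf x)+G\mathbf v^{\rm T}\mathbf x$, so that $\mathbf x^*=-G\mathbf v$. The equation $f(\mathbf p)=q(\mathbf y)$ describes the sphere around $\mathbf x^*$ with radius $a=(\|\mathbf y\|^2+G^2)^{1/2}$. The distance from a typical point $\mathbf y$ to this sphere is

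$$\frac{2G|\mathbf v^{\rm T}\mathbf y|}{\|\mathbf y-\mathbf x^*\|+a}\le2G\theta<\delta/4.$$

We can therefore choose the representative point of its cell on the sphere. As in the proof of Theorem 13, for some $\mathbf v$ the method returns, with probability greater than $1/3$, a point with $\mathbf v^{\rm T}\hat{\mathbf x}\ge0$. Then $\|\hat{\mathbf x}-\mathbf x^*\|\ge G\ge\delta\nu^{1/2}/40$. □

With exact reports, such a function is determined by its values at $n+1$ affinely independent grid points. Under bounded additive errors, its minimizer can be found to any accuracy from $n+1$ sufficiently distant points.

## 5. Conclusion

Grid restrainment and piecewise-constant approximation lead to the same convergence theory, but they do not allow the same accuracy on a given grid. Under the assumptions of Theorem 15, discarding the representative points squares the dimension factor in the best guaranteed gradient norm. The theorem also says how precisely these points must be known. The full benefit is obtained exactly when $\rho=O(\delta\nu^{-1/2})$ for deterministic methods and $\rho=O(\delta\nu^{-1/4})$ for randomized methods.

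The freedom to use non-uniform grids has a cost of its own. On the grid of cube centers, a point that is no worse than its $2n$ neighbors has gradient norm at most $L\delta$, by (2). If the representative points are moved within the same cubes as in Lemma 12, guaranteeing an accuracy of this order takes exponentially many evaluations in $n$, even for a randomized method that knows the grid.

Our bounds concern the worst case on a single grid, and we did not optimize the constants or test the algorithms numerically. The bounds do not conflict with the experiments in [5], which use uniform grids and favor successive approximation. Our algorithms use the constant $L$ and average function values. We do not know whether the order $L\delta\nu^{1/4}$ can be reached by a method that only compares them.
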